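# A Modular Newton Solver for Regularized Risk Minimization with Fifth-Root Round Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $\ell_2$-regularized linear prediction when the data stay with their owners, who report only weighted first and second moments. For features in the unit ball and any convex 1-Lipschitz scalar loss, we give a deterministic solver which reaches accuracy $\epsilon$ in $O(\kappa^{1/5}\log^2 2\kappa)$ rounds, where $\kappa=1/(\lambda\epsilon)$ and $\lambda$ is the regularization constant. Each round is one Newton step. The bound involves neither the sample size nor the dimension, and covers Support Vector Machines (SVMs), quantile regression and robust regression. To our knowledge, the best previous bound of this kind is $\tilde O(\kappa^{1/3})$. For logistic regression to high accuracy we improve the dependence on $\lambda$ from $\tilde O(\lambda^{-1/3})$ to $\tilde O(\lambda^{-1/4})$. Both exponents, $1/5$ and $1/4$, are optimal among deterministic rotation-invariant solvers which see the data through such moments. All bounds count rounds and assume exact real arithmetic.

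**Keywords:** Support Vectors, Logistic Regression, Newton Methods, Parallel Optimization, Lower Bounds

## 1. INTRODUCTION

Training a linear predictor usually means solving

$$\underset{w\in\mathbb R^d}{\text{minimize}}\ J(w):=\frac\lambda2\|w\|^2+R_{\rm emp}(w),\qquad R_{\rm emp}(w):=\frac1m\sum_{i=1}^m l(\langle x_i,w\rangle,y_i).\tag{1}$$

We assume that $\|x_i\|\le1$ and that $l$ is convex and 1-Lipschitz in its first argument. The goal is a vector with $J(w)\le J^*+\epsilon$, where $J^*=\min J$, and we write $\kappa:=1/(\lambda\epsilon)$. Features of norm $X$ and a $G$-Lipschitz loss reduce to this case by rescaling, with $\kappa=G^2X^2/(\lambda\epsilon)$.

Teo, Le, Smola and Vishwanathan [24] showed that one solver suffices for all such losses. It broadcasts $w$, the data owners return their contributions to the risk and its gradient, and these are summed. Their bundle method needs $O(\kappa)$ such rounds, apart from an additive logarithm. The work within a round can be divided among many machines, but the rounds must be carried out one after another. Their number therefore limits what parallelism can achieve.

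Smoothing lowers the count to $O(\kappa^{1/2})$ [20, 23]. A natural next step is to have the owners return Hessians as well, as Newton solvers for SVMs require [15, 5]. The best dimension-free guarantee we know for this setting is $\tilde O(\kappa^{1/3})$, from ball acceleration [4]. However, the same exponent is attainable from matrix-vector products alone [12]. Existing dimension-free bounds thus show no polynomial benefit from second moments.

We show that there is such a benefit and determine its size. Our solver needs $\tilde O(\kappa^{1/5})$ Newton steps for every loss in (1) (Theorem 5). For logistic regression it needs $\tilde O(\lambda^{-1/4})+O(\log(1/\epsilon))$ steps (Theorem 7). No deterministic rotation-invariant solver can improve either exponent, even with unlimited computation and any finite number of weighted first and second moments per round (Theorem 8).

**Table 1: Dimension-free numbers of rounds, without logarithmic factors.** Bounds originally stated for $\|w\|\le B$ are converted by the usual restarts, with $B^2\approx\epsilon/\lambda$.

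| Method | Lipschitz losses | Logistic loss, high accuracy |
|---|---|---|
| Bundle method [24] | $\kappa$ | – |
| Accelerated gradients [20, 23] | $\kappa^{1/2}$ | $\lambda^{-1/2}$ |
| Ball acceleration [4] | $\kappa^{1/3}$ | $\lambda^{-1/3}$ |
| **This paper** | $\kappa^{1/5}$ | $\lambda^{-1/4}$ |
| **Lower bound, invariant solvers** | $\kappa^{1/5}$ | $\lambda^{-1/4}$ |

Section 2 develops the solver for sums of hinges, and Section 3 extends it to other losses. Section 4 specifies the interface between solver and data. Section 5 gives the lower bounds, and Section 6 discusses earlier work. All proofs are in the appendix.

## 2. NEWTON METHODS

Newton's method is effective over distances on which the Hessian changes little. Call a twice continuously differentiable function $Q$ *$\rho$-stable* if

$$\nabla^2Q(w')\preceq3\nabla^2Q(w)\quad\text{whenever }\|w-w'\|\le\rho.$$

Suppose that $Q$ is also strongly convex and that $\nabla^2Q\preceq LI$, with $\rho$ and $L$ known. We use the following variant of the methods in [11, 7]. One evaluation of the gradient and Hessian counts as one round.

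**Algorithm 1** Newton$(Q,v,\tau)$

For $R=\rho/2,\ \rho,\ 2\rho,\dots$:

1. Set $w\leftarrow v$ and $\gamma\leftarrow\rho/(2R)$.
2. Repeat $1+\lceil18\gamma^{-1}\ln(2+LR/\tau)\rceil$ times:
   - Obtain $\nabla Q(w)$ and $\nabla^2Q(w)$. If $\|\nabla Q(w)\|\le\tau$, return $w$.
   - Minimize $\langle\nabla Q(w),\Delta\rangle+\frac32\Delta^\top\nabla^2Q(w)\Delta$ subject to $\|\Delta-\gamma(v-w)\|\le\gamma R$.
   - Set $w\leftarrow w+\Delta$.

**Lemma 1** *Let $D$ be the distance from $v$ to the minimizer of $Q$. Algorithm 1 returns a point with $\|\nabla Q(w)\|\le\tau$ after*

$$O\Big(\big(1+D/\rho\big)\log\big(2+L(D+\rho)/\tau\big)\Big)\quad\text{rounds.}$$

Our task is to replace (1) by a short sequence of stable problems whose consecutive solutions are close together.

### 2.1 Solving Regularized Risk Minimization

We first treat the *standard form*

$$J(w)=\frac\lambda2\|w\|^2+\langle g,w\rangle+\sum_i\pi_i\,(z_i(w))_+,\qquad z_i(w):=b_i-\langle x_i,w\rangle.\tag{2}$$

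Here $(z)_+=\max(0,z)$, $\pi_i\ge0$, $\sum_i\pi_i\le1$, $\|x_i\|\le1$, $\|g\|\le1$ and $|b_i|\le1/\lambda$. We omit the index $i$ and write $\mathbf E$ for the weighted sum $\sum_i\pi_i$.

Since $(z)_+=\max_{\alpha\in[0,1]}\alpha z$, every term has a dual variable. The state of the solver consists of $w$, one number $a\in(0,1)$ per term, and an accuracy level $\mu$. Each *phase* halves $\mu$. It uses the parameters

$$c=\tfrac1{32},\qquad T=\lceil(\lambda\mu)^{-1/5}\rceil,\qquad\theta=1/T,\qquad N=256T,\qquad p=2+\lceil2\log_2T\rceil.$$

For $t>-c$ define

$$\chi(t):=\Big(\frac c{t+c}\Big)^p+\frac4{(t+c)^2},\qquad H(t):=\int_t^\infty\chi(s)\,ds.$$

Each term receives a weight and a barrier, both fixed for the phase:

$$\omega:=\frac\mu{a(1-a)},\qquad h(u):=\mu H\Big(\frac ua\Big)+\mu H\Big(\frac{1-u}{1-a}\Big).\tag{3}$$

The barrier is convex and nonnegative on $-ca<u<1+c(1-a)$, and its derivative maps this interval onto $\mathbb R$. The interval extends beyond $[0,1]$ by a small fraction of the distance from $a$ to the corresponding endpoint.

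Within a phase, each term keeps a dual variable $\alpha_t$ and a moving average $u_t$ of it. At step $t$, its *response* $A_t(z)$ to a residual $z$ is the unique solution $\alpha$ of

$$\omega T(\alpha-\alpha_{t-1})+h'\big((1-\theta)u_{t-1}+\theta\alpha\big)=z.\tag{4}$$

The response is smooth and increasing. Let $\psi_t$ be an antiderivative of it. The subproblem at step $t$ is again a regularized risk:

$$Q_t(w):=\frac\lambda2\|w\|^2+\langle g,w\rangle+\frac{\lambda T}2\|w-w_{t-1}\|^2+\mathbf E\,\psi_t(z(w)).\tag{5}$$

**Algorithm 2** Modular Newton Solver

Initialize $w=0$, $a=\frac12$ and $\mu=1/\lambda$. While $500\mu>\epsilon$:

1. Set $w_0=w$ and $\alpha_0=u_0=a$.
2. For $t=1,\dots,N$:
   - $w_t\leftarrow\text{Newton}(Q_t,w_{t-1},\sqrt{\lambda\mu})$;
   - $\alpha_t\leftarrow A_t(z(w_t))$;
   - $u_t\leftarrow(1-\theta)u_{t-1}+\theta\alpha_t$.
3. With $k_t=\frac{2(N+1-t)}{N(N+1)}$, form $\bar w=\sum_tk_tw_t$ and $\bar u=\sum_tk_tu_t$.
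4. Set $w\leftarrow2cw+(1-2c)\bar w$, $\ a\leftarrow(\bar u+ca)/(1+c)$ and $\mu\leftarrow\mu/2$.

Return $w$.

### 2.2 Rate of Convergence

For a pair $s=(s^0,s^1)$ and a real number $u$, write

$$[s,u]:=s^0u+s^1(1-u).$$

Let $w^*$ minimize (2), and put $z^*=z(w^*)$ and $s^*=((-z^*)_+,(z^*)_+)$. By optimality there are $\alpha^*\in[0,1]$ with

$$\lambda w^*+g=\mathbf E[\alpha^*x],\qquad[s^*,\alpha^*]=0.\tag{6}$$

Call $(w,a)$ *$\mu$-centered* if there are slack pairs $s$ such that every term satisfies

$$z(w)=s^1-s^0,\qquad s^0a\ge\mu,\qquad s^1(1-a)\ge\mu,\tag{7}$$

and

$$\Phi:=\lambda\|w-w^*\|^2+\mathbf E[s,\alpha^*]+\mathbf E[s^*,a]\le500\mu.\tag{8}$$

The slacks are used only in the analysis.

**Lemma 2** *A phase started from a $\mu$-centered state ends in a $\mu/2$-centered state. Its iterates satisfy $\sum_{t=1}^N\|w_t-w_{t-1}\|^2=O(\mu/\lambda)$.*

**Lemma 3** *Each $Q_t$ is $\rho$-stable and satisfies $\lambda TI\preceq\nabla^2Q_t\preceq LI$, where*

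$$\rho=\frac{\mu T^2}{32(p+1)},\qquad L=2\lambda T+\frac1\mu.$$

The factor $T^2$ in Lemma 3 is the source of the improvement. Smoothing a hinge directly to accuracy $\mu$ gives a stability radius of order $\mu$. In (4), a change in the prediction is damped twice before it reaches the barrier, first by the dual step size and then by the averaging. Enlarging the dual interval leaves room for the barrier to become steep gradually. Centering ensures that the enlargement costs only a small fraction of $\Phi$.

By Lemma 2, a typical step has length $\sqrt{\mu/(\lambda T)}$. This matches the radius $\mu T^2$ when $T^5=1/(\lambda\mu)$, which explains our choice of $T$.

**Theorem 4** *For a problem in standard form with $\kappa\ge1$, Algorithm 2 returns $w$ with $J(w)\le J^*+\epsilon$ after $O(\kappa^{1/5}\log^22\kappa)$ rounds.*

## 3. LOSS FUNCTIONS

### 3.1 Lipschitz Loss Functions

On a bounded interval, a convex Lipschitz function is an affine function plus a mixture of hinges. Table 2 gives examples. For continuous mixtures it suffices to use $O(\kappa)$ knots per observation. The additional terms increase the local work, but not the number of rounds.

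**Table 2: Losses as mixtures of hinges, with $f=\langle x,w\rangle$.**

| Loss | Representation |
|---|---|
| Soft margin | $(1-yf)_+$ |
| Novelty | $(1-f)_+$ |
| Absolute deviation | $f-y+2(y-f)_+$ |
| Quantile, level $\tau$ | $\tau(f-y)+(y-f)_+$ |
| Insensitive, width $\nu$ | $f-y-\nu+(y+\nu-f)_++(y-\nu-f)_+$ |
| Huber | $f-y-\frac12+\int_{y-1}^{y+1}(b-f)_+\,db$ |
| Logistic | $\int_{\mathbb R}(b-yf)_+\,e^b(1+e^b)^{-2}\,db$ |

**Theorem 5** *Let $\|x_i\|\le1$, let each $l(\cdot,y)$ be convex and 1-Lipschitz, and let $\kappa\ge1$. Then (1) can be solved deterministically to accuracy $\epsilon$ in $O(\kappa^{1/5}\log^22\kappa)$ rounds.*

**Corollary 6** *Under the same assumptions on features and loss, let $0<\epsilon\le B$. Then $\tilde O((B/\epsilon)^{2/5})$ rounds suffice to find $w$ with*

$$R_{\rm emp}(w)\le\min_{\|v\|\le B}R_{\rm emp}(v)+\epsilon.$$

*In particular, if the data are separable through the origin with margin $\gamma$, then $\tilde O((\gamma\delta)^{-2/5})$ rounds give a linear classifier with training error at most $\delta$.*

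### 3.2 Smooth Loss Functions

For the logistic loss, $J$ itself is 1-stable. Ball acceleration [4] then needs about $D^{2/3}$ steps from distance $D$, and starting at the origin gives $D=O(\lambda^{-1/2})$. We instead use Theorem 5 to reach accuracy $\lambda^{1/4}$. This takes $\tilde O(\lambda^{-1/4})$ rounds and leaves $D=O(\lambda^{-3/8})$, so the two costs balance.

**Theorem 7** *Let $\|x_i\|\le1$ and $\lambda,\epsilon\le1$. Suppose that each $l(\cdot,y)$ is convex, 1-Lipschitz and three times continuously differentiable with $|l'''|\le l''$, as the logistic loss is. Then (1) can be solved deterministically to accuracy $\epsilon$ in*

$$O\big(\lambda^{-1/4}\log^2(2/\lambda)+\log(1/\epsilon)\big)\quad\text{rounds.}$$

## 4. ARCHITECTURE

We keep the separation between solver and loss modules introduced in [24]. In a round, the solver specifies finitely many weight functions $\varphi(x,y)$. For each of them it receives

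$$\frac1m\sum_i\varphi(x_i,y_i),\qquad\frac1m\sum_i\varphi(x_i,y_i)x_i,\qquad\frac1m\sum_i\varphi(x_i,y_i)x_ix_i^\top.\tag{9}$$

The weights may depend on all earlier answers. Each owner computes its part of these sums.

### 4.1 Cost of a Round

Algorithm 2 uses two weight functions per round, since the data enter the derivatives of (5) through $\mathbf E[A_t(z)x]$ and $\mathbf E[A_t'(z)xx^\top]$. One initial round supplies $g$.

The owners store a constant number of scalars per hinge and solve the monotone scalar equation (4). The central node solves a quadratic problem over a ball, which takes one eigendecomposition and one scalar root. We treat these operations as exact.

Messages contain $O(d^2)$ numbers, against $O(d)$ for a bundle method. Our results concern the number of sequential steps. We claim no improvement in total work, and we have not tuned the constants or run experiments.

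### 4.2 Invariant Solvers

A lower bound needs some restriction on the weights. Otherwise, indicators of the cells of a fine grid would reveal the data to any precision in one round.

Call a deterministic solver *invariant* if it does not depend on the choice of orthonormal basis. Precisely, when every $x_i$ is replaced by $Ux_i$ for an orthogonal matrix $U$, the solver replaces each weight function $\varphi(x,y)$ by $\varphi(U^{-1}x,y)$ and its output $w$ by $Uw$.

The solvers of Theorems 5 and 7 are invariant. So are the usual bundle, LBFGS, Newton and iteratively reweighted least squares methods started at the origin. The definition also allows weights computed from leverage scores and arbitrary equivariant matrix computations. It excludes random sampling of observations and coordinate-dependent queries.

## 5. LOWER BOUNDS

A single family of datasets shows that both exponents are optimal for invariant solvers.

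Fix an integer $r\ge1$ and let $n=8r$. Take orthonormal vectors $e_{k,v}$ for $1\le k\le r+1$ and $1\le v\le n$, and put $o_k=\frac1n\sum_ve_{k,v}$. For $1\le k\le r$, *link $k$* consists of the $2n$ observations

$$x_{k,v,\pm}=\tfrac12\big(e_{k+1,v}\pm(e_{k,v}-o_k)\big).\tag{10}$$

We add $2rn$ copies of the *anchor*

$$x_0=\frac1{2r}\Big(e_{1,1}-\sum_{k=1}^{r+1}o_k\Big).\tag{11}$$

All labels are $+1$. There are $m=32r^2$ observations, all in the unit ball.

A good predictor must single out the index $v=1$ at every level. The anchor does so at the first level. The two signs in (10) cancel the cross moments between consecutive levels unless the solver weights the observations of a link unequally. Information therefore advances by only one level per round.

**Theorem 8** *On the dataset (10)–(11), every invariant solver which uses at most $r$ rounds of (9) returns $w$ with $J(w)-J^*>1/(128r)$ in each of the following cases:*

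*(a) the soft margin loss with $\lambda=1/(50000\,r^4)$;*

*(b) the logistic loss with $\lambda=1/(50000\,r^4\ln^2(256r))$.*

*Thus, with $\epsilon=1/(128r)$, invariant solvers need $\Omega(\kappa^{1/5})$ rounds in (a) and $\tilde\Omega(\lambda^{-1/4})$ rounds in (b).*

These are worst-case bounds along the stated parameter sequences. They do not assert optimality for every pair $(\lambda,\epsilon)$.

## 6. OUTLOOK AND DISCUSSION

**Related Work** The modular architecture is due to Teo et al. [24], who build on the cutting plane method of Joachims [10]. The closest earlier guarantee is the ball acceleration of Carmon et al. [4], which builds on [18] and improves on the higher-order smoothing of Bullins [3]. In the notation of Corollary 6 it gives $\tilde O((B/\epsilon)^{2/3})$ steps. That exponent is optimal for general functions accessed through a ball oracle [4]. We avoid this barrier by changing the individual losses as their dual variables evolve.

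Karmarkar, O'Carroll and Sidford obtain the exponent $2/3$ from matrix-vector products [12], and find a hard margin separator in depth $\tilde O(\gamma^{-2/3})$ [13]. Corollary 6 uses fewer linear algebra steps when a training error $\delta\gg\gamma^{2/3}$ is acceptable. Interior point methods [8, 17] and width reduction [1] have iteration counts polynomial in $m$ or $d$, and are incomparable with ours.

Several ingredients of our method are known:

- Implicit primal-dual steps go back to Rockafellar [22], and shifted barriers to Polyak [21].
- Evaluating one part of a saddle function at an averaged iterate is the device of Chen, Lan and Ouyang [6].
- Conditions (7)–(8) resemble the wide neighborhoods of interior point methods [25].
- Hessian stability and Algorithm 1 follow [2, 11, 7].
- The second stage of Theorem 7 is a fixed-step version of [9, 4], proved here for completeness.
- Flow algorithms combine linear solves with acceleration [16], and take long interior point steps through stable subproblems [14].
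- Lower bounds which reveal one link at a time follow the pattern of [19].

Our contributions are the combination which yields the radius in Lemma 3 together with the movement bound in Lemma 2, and the dataset which matches it.

**Extensions and Future Work** Three questions remain open here:

- Does the fifth root extend to other regularizers and to vector-valued losses?
- How much of each Hessian must be communicated to retain it?
- Can randomized solvers with polynomially many noisy moments use fewer rounds?

**Summary** With aggregated second moments, $\ell_2$-regularized linear prediction with a Lipschitz loss takes $\tilde O(\kappa^{1/5})$ rounds. Logistic regression to high accuracy takes $\tilde O(\lambda^{-1/4})$. Neither exponent can be lowered by an invariant solver.

## A. PROOFS

**PROOF LEMMA 1.** Let $w^\circ$ minimize $Q$, and let $\mathcal B$ be the ball of radius $R$ about $v$. The feasible steps form the set $\gamma(\mathcal B-w)$. Since $\gamma\le1$, the iterates stay in $\mathcal B$, and every feasible step has length at most $2\gamma R=\rho$. By stability, every feasible $\Delta$ satisfies

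$$\tfrac16\Delta^\top\nabla^2Q(w)\Delta\le Q(w+\Delta)-Q(w)-\langle\nabla Q(w),\Delta\rangle\le\tfrac32\Delta^\top\nabla^2Q(w)\Delta.$$

Suppose that $R\ge D$. Then $\Delta^\circ=\gamma(w^\circ-w)$ and $\Delta^\circ/9$ are feasible. Comparing the chosen step $\Delta$ with the latter gives

$$\begin{aligned}Q(w+\Delta)-Q(w)&\le\tfrac19\Big(\langle\nabla Q(w),\Delta^\circ\rangle+\tfrac16{\Delta^\circ}^\top\nabla^2Q(w)\Delta^\circ\Big)\\&\le\tfrac19\big(Q(w+\Delta^\circ)-Q(w)\big)\le-\tfrac\gamma9\big(Q(w)-Q(w^\circ)\big).\end{aligned}$$

The initial gap is at most $LR^2/2$, and $\|\nabla Q(w)\|^2\le2L(Q(w)-Q(w^\circ))$. After $j$ steps, therefore, $\|\nabla Q(w)\|\le LR\exp(-\gamma j/18)$. Hence the test succeeds within the allotted steps.

The last radius tried is at most $\max(\rho/2,2D)$. Radius $R$ costs $O((R/\rho)\log(2+LR/\tau))$ rounds, and summing over the radii proves the claim. □

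**PROOF LEMMA 2.** Let $s$ and $\Phi$ be as in (7)–(8). Define the pairs

$$\sigma:=\Big(\frac\mu a,\frac\mu{1-a}\Big),\qquad q_t:=\Big(\sigma^0\chi\Big(\frac{u_t}a\Big),\ \sigma^1\chi\Big(\frac{1-u_t}{1-a}\Big)\Big).$$

Then $\sigma\le s$ componentwise, $\omega=\sigma^0+\sigma^1$ and $h'(u_t)=q_t^1-q_t^0$.

For $\xi\ge0$ we have $\xi\chi(\xi)\le c+1/c$, and for $-c<\xi<0$ this product is negative. Also, $u_t$ lies in the domain of $h$. These facts give

$$[q_t,u_t]\le65\mu,\qquad[s^*,u_t]\ge-c[s^*,a].\tag{12}$$

*Step 1: a potential inequality.* Put $z_t=z(w_t)$ and $r_t=\nabla Q_t(w_t)$, so that $\|r_t\|^2\le\lambda\mu$. Equations (4)–(6) give

$$\lambda(w_t-w_{t-1})=\theta\big(-\lambda(w_t-w^*)+\mathbf E[(\alpha_t-\alpha^*)x]+r_t\big),\tag{13}$$

$$\omega(\alpha_t-\alpha_{t-1})=\theta\big(z_t-h'(u_t)\big).\tag{14}$$

Take the inner product of (13) with $w_t-w^*$. Multiply (14) by $\alpha_t-\alpha^*$, apply $\mathbf E$, and add. Using $\langle x,w_t-w^*\rangle=z^*-z_t$ and $\langle r_t,w_t-w^*\rangle\le\frac\mu2+\frac\lambda2\|w_t-w^*\|^2$, we obtain

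$$\begin{aligned}&\lambda\langle w_t-w_{t-1},w_t-w^*\rangle+\mathbf E\big[\omega(\alpha_t-\alpha_{t-1})(\alpha_t-\alpha^*)\big]\\&\qquad\le\frac{\theta\mu}2-\frac{\theta\lambda}2\|w_t-w^*\|^2-\theta\,\mathbf E\big[(\alpha_t-\alpha^*)(h'(u_t)-z^*)\big].\end{aligned}\tag{15}$$

In the last term, split

$$\theta(\alpha_t-\alpha^*)=\theta(u_t-\alpha^*)+(1-\theta)(u_t-u_{t-1}).$$

For the first part, $[s^*,\alpha^*]=0$ gives

$$(u_t-\alpha^*)(h'(u_t)-z^*)=[q_t,\alpha^*]+[s^*,u_t]-[q_t,u_t].$$

For the second part, the convex function $F(u):=h(u)+[s^*,u]$ has derivative $h'(u)-z^*$, so

$$(u_t-u_{t-1})(h'(u_t)-z^*)\ge F(u_t)-F(u_{t-1}).$$

Define

$$W_t:=\frac\lambda2\|w_t-w^*\|^2+\frac12\mathbf E[\omega(\alpha_t-\alpha^*)^2]+(1-\theta)\,\mathbf EF(u_t),$$

$$\Gamma_t:=\frac\lambda2\|w_t-w^*\|^2+\mathbf E[q_t,\alpha^*]+\mathbf E[s^*,u_t].$$

Expand the left side of (15) into differences of squares and use (12). This yields

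$$W_t+\theta\Gamma_t+\frac\lambda2\|w_t-w_{t-1}\|^2\le W_{t-1}+66\theta\mu.\tag{16}$$

*Step 2: summation.* Since $\alpha^*\in[0,1]$,

$$\omega(a-\alpha^*)^2=\mu\Big(\frac{(\alpha^*)^2}a+\frac{(1-\alpha^*)^2}{1-a}-1\Big)\le[\sigma,\alpha^*]\le[s,\alpha^*].$$

Moreover, $h(a)=2\mu H(1)\le2\mu(4+c^2)/(1+c)\le8\mu$. Thus $W_0\le\Phi+8\mu$. By (12), both $W_t$ and $\Gamma_t$ are at least $-c\Phi$. Summing (16) gives, for every $j\le N$,

$$\theta\sum_{t\le j}\Gamma_t+\frac\lambda2\sum_{t\le j}\|w_t-w_{t-1}\|^2\le(1+c)\Phi+8\mu+66\theta j\mu.\tag{17}$$

Taking $j=N$, with $\theta N=256$ and $\Phi\le500\mu$, proves the movement bound.

Let a bar denote the average with weights $k_t$. Sum (17) over $j=1,\dots,N$ and divide by $\theta N(N+1)/2$. This gives

$$\bar\Gamma\le\frac{(1+c)\Phi+8\mu}{128}+66\mu\le c\Phi+67\mu.\tag{18}$$

*Step 3: new slacks.* Applying the same double summation to (14) gives

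$$z(\bar w)=\bar q^1-\bar q^0+\eta\omega,\qquad\eta:=\frac2{\theta N(N+1)}\sum_{j=1}^N(\alpha_j-a).$$

We have $\alpha_j=u_{j-1}+T(u_j-u_{j-1})$ and $|u_j-a|\le2$. Therefore

$$\Big|\sum_{j=1}^N(\alpha_j-a)\Big|=\Big|\sum_{j=1}^N(u_{j-1}-a)+T(u_N-a)\Big|\le4N.$$

It follows that $|\eta|\le8/256=c$ for every term.

Let $(w',a')$ be the new state. Since $\bar u$ lies in the domain of $h$, we have $a'\in(0,1)$. Set

$$s':=2cs+(1-2c)\big(\bar q+\eta\,(-\sigma^0,\sigma^1)\big).$$

Then $z(w')=s'^1-s'^0$, and componentwise

$$c\sigma+(1-2c)\bar q\le s'\le3cs+\bar q.\tag{19}$$

Put $\xi=\bar u/a+c>0$, so that $a'=a\xi/(1+c)$. Jensen's inequality gives $\bar q^0\ge4\sigma^0/\xi^2$. Hence

$$s'^0a'\ge\frac\mu{1+c}\Big(c\xi+\frac{4(1-2c)}\xi\Big)\ge\frac{4\sqrt{c(1-2c)}}{1+c}\,\mu\ge\frac\mu2.$$

The same argument with $1-\bar u$ and $1-a$ gives $s'^1(1-a')\ge\mu/2$. This proves (7) at level $\mu/2$.

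*Step 4: contraction.* Convexity, (19) and (12), respectively, give

$$\begin{aligned}\lambda\|w'-w^*\|^2&\le2c\lambda\|w-w^*\|^2+\lambda\sum_tk_t\|w_t-w^*\|^2,\\\mathbf E[s',\alpha^*]&\le3c\,\mathbf E[s,\alpha^*]+\mathbf E[\bar q,\alpha^*],\\\mathbf E[s^*,a']&\le\mathbf E\big([s^*,\bar u]+c[s^*,a]\big).\end{aligned}$$

The final term on each right side is nonnegative, so these three terms sum to at most $2(\bar\Gamma+c\Phi)$. By (18), the new potential satisfies

$$\Phi'\le3c\Phi+2(\bar\Gamma+c\Phi)\le7c\Phi+134\mu\le250\mu.\qquad\square$$

**PROOF LEMMA 3.** Let $\Lambda=\omega T^2$ and $u=(1-\theta)u_{t-1}+\theta A_t(z)$. Differentiating (4) gives

$$A_t'(z)=\frac T{\Lambda+h''(u)},\qquad\Big|\frac d{dz}\ln A_t'(z)\Big|=\frac{|h'''(u)|}{(\Lambda+h''(u))^2}.\tag{20}$$

In particular, $0<A_t'\le1/(\omega T)\le1/\mu$. The Hessian bounds follow from

$$\nabla^2Q_t(w)=\lambda(1+T)I+\mathbf E[A_t'(z(w))xx^\top].$$

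Write $h=h_0+h_1$ for the two summands in (3), and put $\xi=u/a+c$. Since $p\ge2$, the definition of $\chi$ gives $|h_0'''|\le(p+1)h_0''/(a\xi)$. We bound the contribution of $h_0$ to the second expression in (20), using $h''\ge h_0''$.

If $\xi\ge c/2$, then $(\Lambda+h_0'')^2\ge4\Lambda h_0''$ and $a\Lambda\ge\mu T^2$ give

$$\frac{|h_0'''|}{(\Lambda+h'')^2}\le\frac{p+1}{4a\xi\Lambda}\le\frac{16(p+1)}{\mu T^2}.$$

If $\xi<c/2$, then $a\xi h_0''\ge(\mu/a)\,p\,(c/\xi)^p\ge\mu2^p\ge\mu T^2$. Hence

$$\frac{|h_0'''|}{(\Lambda+h'')^2}\le\frac{p+1}{a\xi h_0''}\le\frac{p+1}{\mu T^2}.$$

By symmetry the same bounds hold for $h_1$. Thus $\ln A_t'$ is $(1/\rho)$-Lipschitz. Moving $w$ by at most $\rho$ changes each residual by at most $\rho$, and so changes each $A_t'$ by a factor of at most $\exp(1)<3$. □

**PROOF THEOREM 4.** Initially $\mu=1/\lambda$. By (6), $\|w^*\|\le2\mu$, and hence $|z^*|\le3\mu$. The slacks $s=((-b)_++2\mu,\ (b)_++2\mu)$ satisfy (7) and give $\Phi\le4\mu+3\mu+\frac32\mu$. By Lemma 2, the state is therefore centered at the start of every phase and at termination.

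For a centered state, (6) and $(z(w))_+\le s^1$ give

$$J(w)-J^*=\frac\lambda2\|w-w^*\|^2+\mathbf E\big[(z(w))_+-\alpha^*z(w)\big]\le\Phi.$$

This proves the accuracy claim.

Consider a phase, and put $K=1/(\lambda\mu)\ge1$. Let $D_t$ be the distance from $w_{t-1}$ to the minimizer of $Q_t$. Strong convexity and the stopping test give

$$D_t\le\|w_t-w_{t-1}\|+\theta\sqrt{\mu/\lambda}.$$

By Lemma 2 and the Cauchy–Schwarz inequality, $D_t=O(\sqrt{\mu/\lambda})$ and $\sum_tD_t=O(\sqrt{T\mu/\lambda})$. Lemma 3 and $K\le T^5$ now give

$$\sum_{t=1}^N\Big(1+\frac{D_t}\rho\Big)=O\big(T+p\sqrt K\,T^{-3/2}\big)=O(pT).$$

Also $L=O(\lambda K)$ and $\rho=O(\sqrt{\mu/\lambda})$, so $L(D_t+\rho)/\sqrt{\lambda\mu}=O(K)$. By Lemma 1, the phase takes $O(K^{1/5}\log^22K)$ rounds. The value of $K$ doubles between phases and never exceeds $500\kappa$. Summing proves the bound. □

**PROOF THEOREM 5.** Interpolate each loss linearly on $[-2/\lambda,2/\lambda]$, with knots at most $\epsilon/2$ apart, and extend the outermost pieces. The interpolant $\hat l$ is convex and 1-Lipschitz. On this interval, $l\le\hat l\le l+\epsilon/2$. We can write

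$$\hat l(f,y)=\text{const}+\beta f+\sum_j\beta_j(b_j-f)_+,$$

where $|\beta|\le1$, $\beta_j\ge0$, $\sum_j\beta_j\le2$ and $|b_j|\le2/\lambda$.

Let $\hat J$ be the resulting objective. Up to a constant, $\hat J/2$ is in standard form with regularization constant $\lambda/2$. Theorem 4 therefore finds an $\epsilon/2$-minimizer $w$ of $\hat J$ in the stated number of rounds.

The minimizers of $J$ and $\hat J$ have norm at most $1/\lambda$. Strong convexity gives $\|w\|\le1/\lambda+\sqrt{\epsilon/\lambda}\le2/\lambda$. With $w^*$ minimizing $J$, we conclude that

$$J(w)\le\hat J(w)\le\hat J(w^*)+\epsilon/2\le J^*+\epsilon.\qquad\square$$

**PROOF COROLLARY 6.** Apply Theorem 5 with $\lambda=\epsilon/B^2$ and accuracy $\epsilon/2$. For $\|v\|\le B$ we get

$$R_{\rm emp}(w)\le J(w)\le J(v)+\epsilon/2\le R_{\rm emp}(v)+\epsilon.$$

For the second claim, use the soft margin loss, which bounds the classification error, with $B=1/\gamma$ and $\epsilon=\delta$. □

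**PROOF THEOREM 7.** The assumption implies $l''(f')\le\exp(|f-f'|)\,l''(f)$ for all $f,f'$. Thus $J$ is 1-stable, and it remains so when a convex quadratic is added. Also $2l''(f)\le\int l''\le2$, so $\nabla^2J\preceq(1+\lambda)I$.

*Stage 1.* By Theorem 5, we reach accuracy $\delta=\lambda^{1/4}$ in $O(\lambda^{-1/4}\log^2(2/\lambda))$ rounds.

*Stage 2.* Suppose that $J(w_0)-J^*\le\delta$, where $\lambda<\delta\le\lambda^{1/4}$. We show how to halve $\delta$. For this stage, set $T=\lceil(\delta/\lambda)^{1/3}\rceil$, $\theta=1/T$, $\tau=\sqrt{\lambda\delta}/2$ and $v_0=w_0$. For $t=1,\dots,8T$ compute

$$\begin{aligned}\hat w_t&=(1-\theta)w_{t-1}+\theta v_{t-1},\\w_t&=\text{Newton}\Big(J+\tfrac{\lambda T^2}2\|\cdot-\hat w_t\|^2,\ \hat w_t,\ \tau\Big),\\v_t&=v_{t-1}-\theta\nabla J(w_t)/\lambda.\end{aligned}$$

The vector $r_t=\nabla J(w_t)+\lambda T^2(w_t-\hat w_t)$ has norm at most $\tau$. Moreover,

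$$\theta(v_{t-1}-w^*)=(\hat w_t-w_t)+\theta(w_t-w^*)+(1-\theta)(w_t-w_{t-1}).$$

Let $V_t=\frac\lambda2\|v_t-w^*\|^2+(1-\theta)(J(w_t)-J^*)$. Expand $\|v_t-w^*\|^2$, substitute the last identity, and use convexity of $J$. This gives

$$\begin{aligned}V_t-V_{t-1}+\theta(J(w_t)-J^*)&\le\langle\nabla J(w_t),w_t-\hat w_t\rangle+\frac{\theta^2}{2\lambda}\|\nabla J(w_t)\|^2\\&=\frac{\theta^2}{2\lambda}\|r_t\|^2-\frac{\lambda T^2}2\|w_t-\hat w_t\|^2.\end{aligned}$$

Since $V_0\le2\delta$ and $V_t\ge0$, summation yields

$$\theta\sum_t(J(w_t)-J^*)+\frac{\lambda T^2}2\sum_t\|w_t-\hat w_t\|^2\le3\delta.$$

The average of the $w_t$ therefore has gap at most $3\delta/8$.

In the $t$-th call to Algorithm 1, the distance to the minimizer is $D_t\le\|w_t-\hat w_t\|+\theta^2\tau/\lambda$. Hence $\sum_tD_t=O(\sqrt{\theta\delta/\lambda})=O(T)$. The argument of the logarithm in Lemma 1 is polynomial in $1/\lambda$, so one halving costs $O((\delta/\lambda)^{1/3}\log(2/\lambda))$ rounds. Repeating until $\delta\le\lambda$ costs $O(\lambda^{-1/4}\log(2/\lambda))$ in total.

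*Stage 3.* Now $\|w-w^*\|\le\sqrt2$. Algorithm 1, applied to $J$ with $\tau=\sqrt{2\lambda\epsilon}$, finishes in $O(\log(2/(\lambda\epsilon)))$ rounds. Strong convexity gives $J(w)-J^*\le\epsilon$. □

**PROOF THEOREM 8.** Let $Z_k$ be the span of the vectors $e_{k,v}-o_k$, and let $\Pi_k$ be the orthogonal projection onto it. Let $\mathcal G_j$ be the group of maps which act by an arbitrary orthogonal transformation on each $Z_k$ with $k>j$, and as the identity on the orthogonal complement of these spaces.

*Symmetry of the answers.* We claim that all answers received in the first $j$ rounds are fixed by $\mathcal G_j$, where matrices transform by conjugation. This is vacuous for $j=0$.

Assume the claim for $j$, and let $U\in\mathcal G_j$. The runs on the original data and on the data rotated by $U$ receive the same answers for $j$ rounds. Being deterministic, they choose the same next weight functions. Invariance then implies $\varphi(Ux,y)=\varphi(x,y)$ for each of these functions.

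For $k>j$, the group $\mathcal G_j$ contains the permutations of $v$ at levels $k$ and $k+1$, as well as the reflection $I-2\Pi_k$. It therefore acts transitively on link $k$, and all observations of that link have equal weight. Their moments are multiples of

$$\sum_{v,\pm}x_{k,v,\pm}=n\,o_{k+1},\qquad\sum_{v,\pm}x_{k,v,\pm}x_{k,v,\pm}^\top=\tfrac12\big(\Pi_k+\Pi_{k+1}+n\,o_{k+1}o_{k+1}^\top\big).$$

Both are fixed by $\mathcal G_0$. The anchor and every observation in a link $k\le j$ are fixed by $\mathcal G_{j+1}$. This proves the claim for $j+1$.

By the same reasoning, an output $w$ produced after at most $r$ rounds is fixed by $\mathcal G_r$. It is therefore orthogonal to $Z_{r+1}$.

*Such an output has large risk.* The observations satisfy the telescoping identity

$$rx_0+\sum_{k=1}^rx_{k,1,-}=\tfrac12(e_{r+1,1}-o_{r+1})\in Z_{r+1}.$$

Consequently, $\sum_k\langle x_{k,1,-},w\rangle=-r\langle x_0,w\rangle$.

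Both losses are nonnegative, are at least $-f$, and exceed $2/5$ for $f\le1/2$. If $\langle x_0,w\rangle\le1/2$, the anchors contribute at least $1/5$ to the risk. Otherwise, the observations $x_{k,1,-}$ contribute at least $r/(2m)$. In either case,

$$J(w)\ge\frac1{64r}.\tag{21}$$

*A better predictor exists.* Put $\beta=1$ in case (a) and $\beta=\ln(256r)$ in case (b). At every level, let $w^\circ$ have coordinate $(8r+3)\beta$ at $v=1$ and $3\beta$ elsewhere. Then $\langle o_k,w^\circ\rangle=4\beta$. The predictions are:

- $\frac12\big(8r+3\pm(8r-1)\big)\beta$ on link observations with $v=1$;
- $\frac12(3\mp1)\beta$ on the other link observations;
- $(4r-1)\beta/(2r)$ on the anchor.

All are at least $\beta$. The risk of $w^\circ$ is thus zero in case (a) and at most $\exp(-\beta)=1/(256r)$ in case (b). Finally,

$$\|w^\circ\|^2=(r+1)(64r^2+120r)\beta^2\le368r^3\beta^2.$$

In both cases $\lambda=1/(50000r^4\beta^2)$, so $\frac\lambda2\|w^\circ\|^2<1/(256r)$. Hence $J^*<1/(128r)$, and (21) completes the proof. □
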